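# Spurious Local Minima of Basis Function Adaptation in Policy Evaluation and Optimal Stopping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis adaptation tunes the basis functions of a temporal difference (TD) method by descending on an error of the TD solution. We ask whether this error has non-global local minima when every entry of the basis matrix is a free parameter. We treat discounted problems on an irreducible $n$-state chain, weighted by its invariant distribution, with any number $s<n$ of basis functions. For policy evaluation with a quadratic error criterion, an eigenvalue test decides whether such minima occur for a set of costs of positive measure. With TD(0) and the Bellman error, they are absent from all policy evaluation problems if and only if the discount factor is at most $1/3$. For optimal stopping, with the same method and criterion, they can occur at every discount factor. The worst-case number of cost approximations they produce is polynomial in $n$ if and only if the discount factor is less than $\sqrt2-1$. For almost all costs, adapting one ridge parameter together with the basis removes these minima in both problems.**

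## I. Overview

We study the basis adaptation problem

$$\min_{\theta}\ F\big(x^*(\theta)\big),$$

in which $x^*(\theta)$ solves the projected Bellman equation $x=\Pi(\theta)T(x)$. Here $\Pi(\theta)$ projects on the range of an $n\times s$ matrix $\Phi(\theta)$, and $F$ measures the error, typically by the Bellman error $\|T(x)-x\|^2$. Menache, Mannor, and Shimkin [1] introduced this scheme for policy evaluation. Yu and Bertsekas [2] extended it to other criteria and to optimal stopping, and compared it with policy gradient methods.

The comparison raises a question. When policies are parametrized freely and the initial distribution has full support, the policy gradient objective has no *spurious* (non-global) local minima [3]. Does basis adaptation have the same property? To isolate the issue, we let $\theta$ consist of all entries of $\Phi$. The fixed point $J$ of $T$ is then representable, so a failure cannot be attributed to a poor parametric class.

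A small example shows what can happen. Let all rows of the transition matrix be equal, let the one-stage cost be the all-ones vector $\mathbf 1$, and let $\alpha$ be the discount factor. If the approximation subspace is at distance $\sigma$ from $\mathbf 1$, the TD(0) solution and its Bellman error are

$$x^*=\frac{\Pi\mathbf 1}{1-\alpha+\alpha\sigma^2},\qquad F(x^*)=\frac{\sigma^2}{(1-\alpha+\alpha\sigma^2)^2}.$$

The error decreases in $\sigma$ once $\sigma^2>(1-\alpha)/\alpha$. Descent then turns the subspace *away* from $J=\mathbf 1/(1-\alpha)$.

Our results concern irreducible discounted chains, with the norm weighted by the invariant distribution. They hold for every $1\le s<n$, so adding basis functions does not change the thresholds.

- In policy evaluation with a quadratic criterion, spurious local minima occur for a set of costs of positive measure exactly when the largest eigenvalue of a certain symmetric operator exceeds twice the second largest. For TD(0) with the Bellman error, all problems are free of them exactly when $\alpha\le1/3$.
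- In optimal stopping with TD(0) and the Bellman error, they can occur for every $\alpha$. The number of cost approximations they produce is polynomially bounded in $n$ if $\alpha<\sqrt2-1$, and can reach $2^{n/4}$ if $\alpha\ge\sqrt2-1$.
- In both problems, for almost all costs, they disappear when one ridge parameter is adapted along with $\Phi$.

The convergence results of [2], and those for the related schemes of Di Castro and Mannor [4] and Bhatnagar, Borkar, and Prabuchandran [5], concern stationary points or local optima. Le Lan et al. [6] also let $\Phi$ vary freely. They analyze the equilibria of semi-gradient TD dynamics, which do not follow the gradient of $F\circ x^*$. Lee and Yang [7] show that the tabular Bellman error for control has a single stationary point. The minima found here arise instead from requiring $x$ to solve a projected equation. We know of no earlier characterization or count of them.

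We borrow three ingredients. The function $\langle x,T(x)-x\rangle$ appears in Brandfonbrener and Bruna's analysis of homogeneous approximators [8]. Our upper bounds use a theorem of Martínez [9]. Our exponential lower bound embeds a quadratic program of Motzkin and Straus [10], in the regularized form due to Bomze [11].

Section II reduces basis adaptation to minimization over a surface. Section III treats policy evaluation and includes an obstruction to descent that applies to any continuous parametrization. Section IV treats optimal stopping, and Section V the ridge parameter.

## II. The Set of All TD Solutions

### A. Setting and Basic Inequalities

Let $P$ be an irreducible transition matrix on $n\ge2$ states with invariant distribution $\xi$. Let $\Xi=\operatorname{diag}(\xi)$ and $\alpha\in(0,1)$. Inner products, norms, and adjoints such as $P^*$ refer to $\langle x,y\rangle=x'\Xi y$. With $g$ the one-stage cost vector, we consider two problems.

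- *Policy evaluation with TD($\lambda$)*, $\lambda\in[0,1]$. Here $J=(I-\alpha P)^{-1}g$ and
$$T(x)=x+A(J-x),\qquad A=(I-\lambda\alpha P)^{-1}(I-\alpha P).$$
The criterion is $F(x)=\|L(x-J)\|^2$ for a fixed invertible $L$. The choice $L=I-\alpha P$ gives the one-step Bellman error.
- *Optimal stopping with TD(0).* Here $T(x)=g+\alpha P\min\{c,x\}$, where $c$ is the stopping cost vector and the minimum is componentwise. The criterion is $F(x)=\|T(x)-x\|^2$.

In both problems $T$ is a contraction with modulus at most $\alpha$ [12], [13]. We denote its fixed point by $J$.

We work in $V=\Re^n$, and in policy evaluation we also allow $V=\mathbf 1^\perp$. The latter models a basis with an additional fixed constant column. Indeed, $P\mathbf 1=P^*\mathbf 1=\mathbf 1$, so such a basis recovers the mean of $J$ exactly and leaves the same problem on $\mathbf 1^\perp$, with $g$ and the other columns centered. In this case $L$ is understood to act on $\mathbf 1^\perp$.

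Let $d=\dim V$ and $1\le s<d$. Let $\Theta$ be the set of matrices $\Phi$ having $s$ linearly independent columns in $V$. Define

$$e(x)=T(x)-x,\qquad \psi(x)=\langle x,e(x)\rangle,\qquad \mathcal E=\{x\in V\mid\psi(x)=0\}.$$

For $v=x-y$ and $w=e(y)-e(x)$, we have

$$(1-\alpha)\|v\|^2\le\langle v,w\rangle,\qquad \frac{\|w\|^2}{1+\alpha}\le\langle v,w\rangle\le\frac{\|w\|^2}{1-\alpha}.\tag{1}$$

To see this, put $k=v-w$, so that $\|k\|\le\alpha\|v\|$. The first inequality follows from Cauchy–Schwarz. It implies $\|v\|\le\|w\|/(1-\alpha)$, and hence the last. The middle one follows from

$$(1+\alpha)\langle v,w\rangle-\|w\|^2=\alpha\|v\|^2+(1-\alpha)\langle v,k\rangle-\|k\|^2\ge0.$$

For $\tau\ge0$, let $x_\tau$ be the solution of $e(x_\tau)=(1-\tau)e(x)$, which exists uniquely because $T$ is a contraction. By (1), it is Lipschitz in $\tau$ with constant $\|e(x)\|/(1-\alpha)$, and

$$\frac{\tau\|e(x)\|^2}{1+\alpha}\le\langle x_\tau,e(x)\rangle-\psi(x)\le\frac{\tau\|e(x)\|^2}{1-\alpha}.\tag{2}$$

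For $\Phi\in\Theta$ and $\beta\ge0$, let $x^*(\Phi,\beta)=\Phi r$, where

$$\Phi'\Xi\,e(\Phi r)=\beta r.\tag{3}$$

The map $r\mapsto\beta r-\Phi'\Xi e(\Phi r)$ is Lipschitz and, by (1), strongly monotone. So (3) has a unique solution, continuous in $(\Phi,\beta)$. The ordinary TD solution is $x^*(\Phi)=x^*(\Phi,0)$. Positive $\beta$ will be needed only in Section V.

### B. Reduction to the Surface $\mathcal E$

**Lemma 1.** *(a) The range of $\Phi\mapsto x^*(\Phi)$ is $\mathcal E$.*

*(b) Let $x=x^*(\Phi,\beta)\notin\{0,J\}$. Every $y$ near $x$ with $\psi(y)\ge0$ equals $x^*(\Phi_y,\beta_y)$ for a pair in $\Theta\times[0,\infty)$ within $O(\|y-x\|)$ of $(\Phi,\beta)$. Moreover, $\beta_y=0$ if $y\in\mathcal E$.*

*Proof:* (a) A vector $x$ is the TD solution for a subspace $S$ exactly when $x\in S\subset e(x)^\perp$. Since $1\le s<d$, such an $S$ of dimension $s$ exists exactly when $\psi(x)=0$.

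(b) Write $x=\Phi r$. Then $r\ne0$ and $e(x)\neq0$. Set

$$\beta_y=\frac{\psi(y)}{r'r},\qquad \widetilde\Phi=\Phi+\frac{(y-x)r'}{r'r},\qquad \Phi_y=\widetilde\Phi+\frac{e(y)\big(\beta_yr-\widetilde\Phi'\Xi e(y)\big)'}{\|e(y)\|^2}.$$

Substitution gives $\Phi_yr=y$ and $\Phi_y'\Xi e(y)=\beta_yr$. The pair is Lipschitz in $y$ near $x$ and equals $(\Phi,\beta)$ at $y=x$. In particular, $\Phi_y$ retains full column rank. ■

Call $x\in\mathcal E\setminus\{J\}$ a *trap* if it is a local minimum of $F$ on $\mathcal E$. This notion does not involve $s$. The global minimum of $F\circ x^*$ is zero, since $J\in\mathcal E$. Lemma 1 and continuity of $x^*$ therefore give two facts.

- Every trap equals $x^*(\Phi)$ for some spurious local minimum $\Phi$.
- If $\Phi$ is a spurious local minimum, then $x^*(\Phi)$ is a trap or is zero.

The next lemma handles the zero approximation.

**Lemma 2.** *Suppose that near $0$ we have $e(x)=b-Ax$ and $F(x)=\|L(x-A^{-1}b)\|^2$, with $L$ invertible. There is a finite union of proper subspaces, depending only on $A$ and $L$, such that for $b$ outside it, no $\Phi$ with $x^*(\Phi,\beta)=0$ is a local minimum of $F(x^*(\cdot,\beta))$.*

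*Proof:* Put $p=L^*LA^{-1}b$, so that $F(x)-F(0)=\|Lx\|^2-2\langle p,x\rangle$. Let $b\ne0$ and $x^*(\Phi,\beta)=0$, so that $\Phi'\Xi b=0$.

Choose $w\in V$ with $\langle w,b\rangle=1$ and a nonzero $\zeta\in\Re^s$. Set

$$\Phi_\epsilon=\Phi+\epsilon w\zeta',\qquad C_\epsilon=\Phi_\epsilon'\Xi A\Phi_\epsilon+\beta I.$$

For small $\epsilon$, the solution of (3) is $r_\epsilon=\epsilon C_\epsilon^{-1}\zeta$. With $v=\Phi C_0^{-1}\zeta$, the objective changes by $-2\epsilon\langle p,v\rangle+O(\epsilon^2)$. Since $\zeta$ is arbitrary, a local minimum requires $\Phi'\Xi p=0$. The change is then

$$\epsilon^2\big(\|Lv\|^2-2\langle w,p\rangle\,\zeta'C_0^{-1}\zeta\big)+O(\epsilon^3),$$

where $\zeta'C_0^{-1}\zeta\ge\langle v,Av\rangle>0$.

If $p$ is not a multiple of $b$, we can make this negative by choosing $\langle w,p\rangle$ large. This proves the lemma unless every $b\neq0$ is an eigenvector of $L^*LA^{-1}$. In that case $L^*L=\eta A$ for some $\eta>0$, so $\langle w,p\rangle=\eta$ and the coefficient of $\epsilon^2$ is at most $-\|Lv\|^2<0$. ■

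We will also use the following result of Martínez [9]: *a quadratic function on a Euclidean sphere has at most one local minimizer that is not global.* An affine change of variables extends it to the surface of any ellipsoid.

## III. The Linear Case: TD($\lambda$) and Policy Evaluation

### A. An Eigenvalue Criterion

Let $H$ be the self-adjoint operator on $V$ defined by

$$\langle Lv,HLv\rangle=\langle v,Av\rangle,\qquad v\in V,$$

and let $\mu_1\ge\cdots\ge\mu_d>0$ be its eigenvalues. They do not depend on $g$.

**Proposition 1.** *Fix $P,\alpha,\lambda,L$ and $1\le s<d$.*

*(a) If $\mu_1\le2\mu_2$, there is no spurious local minimum for almost every $g$. If $\mu_1\le2\mu_d$, there is none for any $g$.*

*(b) If $\mu_1>2\mu_2$, there are spurious local minima for all $g$ in a nonempty open set that does not depend on $s$.*

*(c) For almost every $g$, all spurious local minima give the same cost approximation.*

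*Proof:* In the coordinates $y=L(J-x)$, we have $F=\|y\|^2$, and $\mathcal E$ is the ellipsoid

$$\langle y,Hy\rangle=\langle a,y\rangle,\qquad a=(AL^{-1})^*J.$$

Part (c) follows from [9] and Lemma 2, applied with $b=AJ$.

The map $g\mapsto a$ is a linear bijection. The nonzero points of the ellipsoid are $t_a(u)u$, where

$$t_a(u)=\frac{\langle a,u\rangle}{\langle u,Hu\rangle},\qquad \|u\|=1,\quad\langle a,u\rangle>0.$$

Traps thus correspond to local minima of $t_a$ on this open hemisphere.

(a) Let $u$ be such a local minimum, and let $v\perp u$ be a unit vector. Put $p=\langle a,v\rangle/\langle a,u\rangle$ and $q=\langle v,Hv\rangle/\langle u,Hu\rangle$. The first-order condition is $2\langle u,Hv\rangle=p\langle u,Hu\rangle$. Consequently,

$$\frac{t_a\big((u+\epsilon v)/\sqrt{1+\epsilon^2}\big)}{t_a(u)}=\frac{(1+\epsilon p)\sqrt{1+\epsilon^2}}{1+\epsilon p+\epsilon^2q}.$$

Take a small $\epsilon\ne0$ with $\epsilon p\le0$. Local minimality gives

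$$\epsilon^2q\le(1+\epsilon p)\big(\sqrt{1+\epsilon^2}-1\big)<\epsilon^2/2.$$

So $\langle v,Hv\rangle<\mu_1/2$ for all unit $v\perp u$, and the Courant–Fischer theorem yields $\mu_2<\mu_1/2$. Hence there is no trap when $\mu_1\le2\mu_2$, and Lemma 2 gives the first assertion.

Now suppose $\mu_1\le2\mu_d$. We must exclude a local minimum $\Phi$ with $x^*(\Phi)=0\ne J$. By the proof of Lemma 2, such a minimum requires $L^*LJ=\eta AJ$ for some $\eta$. Writing $R(v)=\langle v,Av\rangle/\|Lv\|^2$, we get $\eta=1/R(J)$.

Arbitrarily near $\Phi$ there are bases not orthogonal to $AJ$. Their TD solutions $x$ are nonzero and satisfy $\langle x,AJ\rangle=\langle x,Ax\rangle>0$. Therefore

$$F(x)-F(0)=\|Lx\|^2\big(1-2R(x)/R(J)\big).$$

If this is nonnegative, then $2\mu_d\le2R(x)\le R(J)\le\mu_1$, and equality holds throughout. So $Lx$ and $LJ$ are eigenvectors of $H$ for different eigenvalues. This contradicts $\langle Lx,LJ\rangle=\eta\langle x,AJ\rangle>0$.

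(b) Take $a=u_1$, a unit eigenvector for $\mu_1$, and put $\omega=\langle u,u_1\rangle$. Then

$$t_a(u)\ge\frac{\omega}{\mu_1\omega^2+\mu_2(1-\omega^2)}>\frac1{\mu_1}=t_a(u_1)\qquad\text{if }\ \frac{\mu_2}{\mu_1-\mu_2}<\omega<1.$$

This interval is nonempty, so $u_1$ is a strict local minimum. Fix a small closed spherical cap centered at $u_1$. For all $a$ near $u_1$, the function $t_a$ is positive on the cap and is smaller at the center than anywhere on the boundary. It therefore has an interior local minimum, which gives a trap. ■

### B. Examples of Thresholds

**Example 1** (Bellman error)**.** Let $\lambda=0$ and $L=A=I-\alpha P$. By (1),

$$\frac1{1+\alpha}\le\mu_i\le\frac1{1-\alpha}.$$

The chain that alternates between two states attains both bounds. Hence *all problems are free of spurious local minima if and only if $\alpha\le1/3$.*

If $P$ is reversible with eigenvalues $1=\rho_1>\rho_2\ge\cdots$, then $\mu_i=1/(1-\alpha\rho_i)$ for $V=\Re^n$. Case (b) of Prop. 1 holds exactly when

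$$1-\rho_2>\frac{1-\alpha}{\alpha}.$$

Thus it is a *large* spectral gap that creates traps. With a fixed constant column and $n\ge3$, the condition becomes $1-\alpha\rho_3>2(1-\alpha\rho_2)$. This holds when a single nonconstant mode is much slower than the others and $\alpha$ is near 1. □

**Example 2** (Distance to $J$)**.** Let $L=I$. We have $\lambda A=I-(1-\lambda)(I-\lambda\alpha P)^{-1}$. Applying (1) to the contraction $\lambda\alpha P$ gives

$$\frac{1-\alpha}{1-\lambda\alpha}\le\mu_i\le\frac{1+\alpha}{1+\lambda\alpha},$$

with the case $\lambda=0$ following by continuity. The alternating chain again attains both bounds. So all problems are free of spurious local minima if and only if

$$\lambda\ge\frac{3\alpha-1}{\alpha(3-\alpha)}=\alpha-\frac{(1-\alpha)^3}{\alpha(3-\alpha)}.$$

For this criterion, $\lambda=\alpha$ always suffices, and it is nearly the smallest such value when $\alpha$ is near 1. □

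### C. A Barrier to Descent

We next show that the difficulty is not confined to a small set of initial bases. Let $\lambda=0$, and let $F$ be the Bellman error. Let $u\in V$ be a unit vector with $Pu=P^*u=\rho u$ and $\langle g,u\rangle\ne0$. Define

$$\delta=1-\alpha\rho,\qquad \Delta=\min_{v\in V,\ v\perp u,\ \|v\|=1}\langle v,Av\rangle,\qquad \gamma=\frac{|\langle g,u\rangle|}{\|g\|}.$$

**Proposition 2.** *Let $\Phi_t$, $t\ge0$, be a continuous path in $\Theta$ along which $F\circ x^*$ never exceeds its initial value. Suppose the range of $\Phi_0$ is at distance $\sigma>0$ from $u$. If $\eta:=12\delta/(\Delta\sigma\gamma)^2<1/4$, then*

$$\frac{\langle x^*(\Phi_t),u\rangle}{\langle J,u\rangle}\le2\eta\qquad\text{for all }t.$$

*Proof:* Normalize so that $\|g\|=1$ and $\langle g,u\rangle=\gamma$. Let $x_\perp$ denote the component of $x$ orthogonal to $u$. Both $u^\perp$ and the span of $u$ are invariant under $A$.

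At $x=x^*(\Phi_0)$ we have $\|x_\perp\|\ge\sigma\|x\|$, so

$$\Delta\sigma^2\|x\|^2\le\langle x,Ax\rangle=\langle x,g\rangle\le\|x\|.$$

Thus $\|x\|\le1/(\Delta\sigma^2)$. By (1), $\|Ax\|\le B:=\sqrt{2/(\Delta\sigma^2)}$. Since $\Delta<2$, we have $B>1$, and so $\|e(x)\|\le2B$.

Along the whole path, therefore, $\|e(x)\|\le2B$ and $\Delta\|x_\perp\|\le\|Ax\|\le3B$. The ratio to be bounded is $\omega=\delta\langle x,u\rangle/\gamma$. The equation $\psi(x)=0$ reads

$$\omega(1-\omega)=-\frac{\delta}{\gamma^2}\langle x_\perp,e(x)\rangle\le\frac{6\delta B^2}{\gamma^2\Delta}=\eta<\frac14.$$

So $\omega$ never equals $1/2$. Initially $\omega\le\delta/(\gamma\Delta\sigma^2)=\eta\gamma\Delta/12<1/2$. By continuity $\omega<1/2$ throughout, and the last display then gives $\omega\le2\eta$. ■

For instance, take $V=\Re^n$ and $u=\mathbf 1$. Fix any irreducible $P$, any $g$ with nonzero mean, and any initial subspace not containing $\mathbf 1$. As $\alpha\to1$, irreducibility keeps $\Delta$ bounded away from zero, so $\eta=O(1-\alpha)$. The mean of $J$ grows like $1/(1-\alpha)$, while $\|J_\perp\|\le\|g\|/\Delta$. Hence every continuous descent path satisfies

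$$\|x^*(\Phi_t)-J\|\ge\big(1-O(1-\alpha)\big)\|J\|\qquad\text{for all }t.$$

This includes gradient flow in any smooth full-rank parametrization, such as the centers and widths of radial basis functions. If a constant column is fixed and $P$ is reversible, Prop. 2 can be applied to the next slowest mode.

## IV. The Nonlinear Case: TD(0) and Optimal Stopping

In policy evaluation, $\mathcal E$ is an ellipsoid and carries at most one trap. In optimal stopping it consists of pieces of ellipsoids, which meet where there are *ties* $x_i=c_i$. The two propositions of this section show that the worst-case number of traps is polynomially bounded in $n$ exactly when $\alpha<\sqrt2-1$.

Both proofs use the function

$$\mathcal L(x)=F(x)+2(1-\alpha)\psi(x),$$

which agrees with $F$ on $\mathcal E$. We write $\mathbf 1_i$ for the indicator vector of state $i$.

### A. A Polynomial Bound for $\alpha<\sqrt2-1$

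**Proposition 3.** *Let $\alpha<\sqrt2-1$ and*

$$k(\alpha)=\left\lfloor\frac{(1-\alpha)^2}{1-2\alpha-\alpha^2}\right\rfloor.$$

*Every trap $x$ satisfies $x_i=c_i$ at all but at most $k(\alpha)$ states. There are at most $(2n+1)^{k(\alpha)}$ traps. In particular, there are at most $2n+1$ if $\alpha<1/3$.*

*Proof:* Let $x$ be a trap. We first show that

$$\mathcal L(y)\ge\mathcal L(x)-O\big(\psi(y)^2\big)\qquad\text{for $y$ near $x$ with }\psi(y)\le0.\tag{4}$$

For such $y$, the norm $\|e(y)\|$ is bounded away from zero. By (2) and the intermediate value theorem, there is $\tau\ge0$ with $\langle y_\tau,e(y)\rangle=0$ and

$$(1-\alpha)|\psi(y)|\le\tau\|e(y)\|^2\le(1+\alpha)|\psi(y)|.$$

Then $y_\tau\in\mathcal E$, and $y_\tau\to x$ as $y\to x$. Local minimality gives

$$F(x)\le(1-\tau)^2F(y)\le F(y)+2(1-\alpha)\psi(y)+\frac{4\psi(y)^2}{F(y)},$$

which is (4).

Next we bound the number of states without a tie. Let $W$ be spanned by the vectors $\mathbf 1_i$ with $x_i\ne c_i$. Let $D$ be diagonal, with $D_{ii}=1$ if $x_i<c_i$ and $D_{ii}=0$ otherwise, and put $A=I-\alpha PD$. For small $v\in W$ we have $e(x+v)=e(x)-Av$. Hence, for some $a,\ell\in W$,

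$$\psi(x+v)=\langle a,v\rangle-\langle v,Av\rangle,\qquad \mathcal L(x+v)=\mathcal L(x)+\langle\ell,v\rangle+q(v),\tag{5}$$

where

$$q(v)=\|Av\|^2-2(1-\alpha)\langle v,Av\rangle=\alpha^2\|v-PDv\|^2-(1-\alpha)^2\|v\|^2.$$

If $v\in W$ and $v\perp a$, then $\psi(x\pm\epsilon v)=-\epsilon^2\langle v,Av\rangle\le0$. Adding the two instances of (4) shows that $q(v)\ge0$. So $q$ has at most one negative eigenvalue on $W$. All its eigenvalues are at least $-(1-\alpha)^2$, and therefore its trace on $W$ is at least $-(1-\alpha)^2$.

On the other hand, $W$ has the orthonormal basis $v_i=\mathbf 1_i/\sqrt{\xi_i}$, where $x_i\neq c_i$. Since $\langle v_i,PDv_i\rangle\ge0$ and $\|PDv_i\|\le1$,

$$q(v_i)\le2\alpha^2-(1-\alpha)^2=-(1-2\alpha-\alpha^2)<0.\tag{6}$$

Summing over this basis gives $\dim W\le k(\alpha)$.

It remains to count the traps. The sign vector of $x-c$ has at most $k(\alpha)$ nonzero entries, which leaves at most $(2n+1)^{k(\alpha)}$ possibilities. We show that each occurs for at most one trap.

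Extend the two quadratics in (5) to all of $x+W$. This affine space and these quadratics are determined by the sign vector. The quadratics agree with $\psi$ and $\mathcal L$ on the relatively open set of points having that sign vector. Let $\widetilde{\mathcal E}$ be the zero set of the first quadratic.

If $a=0$, then $\widetilde{\mathcal E}=\{x\}$ and we are done. Otherwise $\widetilde{\mathcal E}$ is an ellipsoid, on which $x$ locally minimizes the second quadratic. Choose $v=\pm v_i$ with $\langle a,v\rangle>0$. Applying (4) to $x-\epsilon v$ as $\epsilon\downarrow0$ gives $\langle\ell,v\rangle\le0$. For $t=\langle a,v\rangle/\langle v,Av\rangle>0$, the point $x+tv$ lies on $\widetilde{\mathcal E}$, and by (6),

$$t\langle\ell,v\rangle+t^2q(v)<0.$$

Thus every trap with this sign vector is a non-global local minimizer of one quadratic on one ellipsoid. By [9] there is at most one. ■

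When $\alpha<\sqrt2-1$ and $n>k(\alpha)$, every trap therefore violates the no-tie assumption under which the derivative estimator of [2, Prop. 1] is shown to converge.

### B. Traps from Quadratic Programs on a Simplex

For an irreducible $P$ and a vector $\ell\in\Re^n$, define

$$G(z)=\alpha^2\|(I-P)z\|^2-(1-\alpha)^2\|z\|^2+\langle\ell,z\rangle,\qquad \Sigma=\{z\ge0\mid\langle\mathbf 1,z\rangle=1\}.$$

Call a compact set $\mathcal N\subset\Re^n$ a *well* if it meets $\Sigma$ and all minimizers of $G$ over $\Sigma\cap\mathcal N$ lie in the interior of $\mathcal N$.

**Lemma 3.** *If $G$ has $N$ disjoint wells, then some stopping problem with transition matrix $P$ and discount factor $\alpha$ has at least $N$ traps.*

*Proof:* The range of $I-P^*$ is $\mathbf 1^\perp$, so we can choose $h$ with $2\alpha(I-P^*)h=\ell-\langle\mathbf 1,\ell\rangle\mathbf 1$. Let $c=\mathbf 1$ and $g=h-K\mathbf 1$, with $K$ large. Then $e(x)=w(x)-K\mathbf 1$, where

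$$w(x)=h+\alpha P\min\{\mathbf 1,x\}-x$$

does not depend on $K$. The surface $\mathcal E$ is given by

$$K\langle\mathbf 1,x\rangle=\langle x,w(x)\rangle.\tag{7}$$

Using $\min\{\mathbf 1,x\}=x-(x-\mathbf 1)^+$ and $P^*\mathbf 1=\mathbf 1$, we obtain

$$\mathcal L(x)=K^2-2K\langle\mathbf 1,h\rangle+2\alpha K\big\langle\mathbf 1,(x-\mathbf 1)^+\big\rangle+\widetilde G(x),\tag{8}$$

where $\widetilde G(x)=\|w(x)+(1-\alpha)x\|^2-(1-\alpha)^2\|x\|^2$. If $x=\mathbf 1-z$ with $z\in\Sigma$, then $w(x)+(1-\alpha)x=h+\alpha(I-P)z$. So $\widetilde G(\mathbf 1-z)-G(z)$ is constant on $\Sigma$.

Fix a well $\mathcal N$, a minimizer $\hat z$ of $G$ over $\Sigma\cap\mathcal N$, and a state $i$ with $\hat z_i>0$. Along $x=\mathbf 1-\hat z+t\mathbf 1_i$, the difference of the two sides of (7) is $K\xi_it+O(1)$ for $|t|\le1$. For large $K$ it vanishes at some $|t|\le K^{-1/2}$. This gives points $\hat x_K\in\mathcal E$ with $\hat x_K\le\mathbf 1$ and $\hat x_K\to\mathbf 1-\hat z$.

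Let $x_K$ minimize $F$ over $\mathcal E\cap(\mathbf 1-\mathcal N)$. Comparing it with $\hat x_K$ in (8) yields

$$2\alpha K\big\langle\mathbf 1,(x_K-\mathbf 1)^+\big\rangle+\widetilde G(x_K)\le\widetilde G(\hat x_K).$$

Together with (7), this shows that every limit point of $\mathbf 1-x_K$ lies in $\Sigma\cap\mathcal N$ and minimizes $G$ there. So for large $K$, the point $x_K$ is interior to $\mathbf 1-\mathcal N$ and is a local minimum of $F$ on $\mathcal E$. It differs from $J$ because $\|e(x_K)\|\to\infty$. One sufficiently large $K$ serves all $N$ wells. ■

### C. Lower Bounds

**Proposition 4.** *(a) For every $\alpha\in(0,1)$ and $n\ge2$, there is an $n$-state stopping problem with at least $n$ traps.*

*(b) For every $\alpha\in[\sqrt2-1,1)$ and $n=4m$ with $m\ge2$, there is an $n$-state stopping problem with at least $2^{n/4}$ traps.*

*Proof:* In both parts we take $P=I-\kappa(I-P_0)$, with $P_0$ irreducible and $\kappa\in(0,1]$. The matrices $P$ and $P_0$ have the same invariant distribution.

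(a) Let $P_0$ be a cyclic shift, let $\ell=0$, and let $2\alpha\kappa<1-\alpha$. Then $G$ is strictly concave and invariant under the shift. Its minimizers over $\Sigma$ are therefore exactly the $n$ vertices. Small closed balls around them are disjoint wells, and Lemma 3 applies.

(b) Let $\kappa=(1-\alpha)/(\sqrt2\,\alpha)$, which is at most 1 precisely because $\alpha\ge\sqrt2-1$. Then

$$G(z)=\langle\ell,z\rangle-\tfrac12(1-\alpha)^2Q(z),\qquad Q(z)=2\|z\|^2-\|(I-P_0)z\|^2.$$

We construct $P_0$ so that, on a face of $\Sigma$, the form $Q$ approximates a quadratic with $2^m$ maximizers.

Group $1,\ldots,2m$ into pairs $\{2l-1,2l\}$. Let $M$ be the symmetric matrix with $M_{jj}=1/2$, with $M_{jk}=0$ if $\{j,k\}$ is a pair, and with $M_{jk}=1$ otherwise. This is a regularized clique matrix as in [10], [11]. On the unit simplex of $\Re^{2m}$,

$$y'My=1-\frac12\sum_{l=1}^m\Big[(y_{2l-1}+y_{2l})^2+2y_{2l-1}y_{2l}\Big].$$

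It has exactly $2^m$ maximizers, each placing mass $1/m$ on one member of every pair.

The chain has *main* states $j=1,\ldots,2m$ and one *relay* state $\hat\jmath$ for each $j$. Put

$$\pi_j=3^{-j},\qquad t_j=\frac13\Big(\frac{\pi_j}2-\sum_{k>j}M_{jk}\pi_k\Big)>0.$$

For a small $\epsilon>0$, define $P_0$ as follows. The relay $\hat\jmath$ moves to $j$ with probability 1. The main state $j$ moves

- to each main state $k<j$ with probability $\epsilon M_{jk}\pi_k$;
- to each relay $\hat k$ with $k>j$ with probability $\epsilon M_{jk}\pi_k$;
- to itself with probability $\epsilon t_j$;
- to $\hat\jmath$ with the remaining probability.

This chain is irreducible since $m\ge2$. Observed only at main states, it moves from $j$ to $k\ne j$ with probability $\epsilon M_{jk}\pi_k$. That observed chain is reversible with respect to $\pi$, so $\xi_j=\pi_j/Z$ at main states, for some $Z>0$.

By invariance of $\xi$, with $z^2$ denoting the componentwise square,

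$$Q(z)=\sum_i\xi_i\Big[(P_0z^2)_i-(P_0z)_i^2+2z_i(P_0z)_i\Big].$$

Let $\Sigma_0$ be the face of $\Sigma$ on which $z$ vanishes at all relays. On $\Sigma_0$ the relay terms of this sum are zero, because relays move deterministically. Hence

$$\begin{aligned}ZQ(z)&=\epsilon\sum_{k<j}M_{jk}\pi_j\pi_k(z_k^2+2z_jz_k)+3\epsilon\sum_j\pi_jt_jz_j^2-\sum_j\pi_j(P_0z)_j^2\\&=\epsilon\sum_{j,k}M_{jk}\pi_j\pi_kz_jz_k-\sum_j\pi_j(P_0z)_j^2,\end{aligned}$$

where the second line uses the definition of $t_j$.

In the coordinates $y_i=\xi_iz_i$, the set $\Sigma$ is the unit simplex of $\Re^n$, and $\Sigma_0$ is the unit simplex of the main coordinates. On $\Sigma_0$ we have $\pi_jz_j=Zy_j$ and $(P_0z)_j=O(\epsilon Z)$, with constants depending only on $m$. Thus

$$Q=\epsilon Z\big(y'My+O(\epsilon)\big)\qquad\text{uniformly on }\Sigma_0.$$

In these coordinates, take disjoint closed balls of $\Re^n$ centered at the $2^m$ maximizers of $y'My$. Fix $\epsilon$ so small that, for each ball $\mathcal N$, all maximizers of $Q$ over $\Sigma_0\cap\mathcal N$ are interior to $\mathcal N$.

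Finally, let $\ell$ equal $\Lambda$ at relays and $0$ at main states. As $\Lambda\to\infty$, every limit point of minimizers of $G$ over $\Sigma\cap\mathcal N$ lies in $\Sigma_0$ and maximizes $Q$ over $\Sigma_0\cap\mathcal N$. For large $\Lambda$, all $2^m$ balls are therefore wells, and Lemma 3 completes the proof. ■

## V. The Regularized Case: Adapting a Ridge Parameter

Equation (3) with $\beta>0$ is the usual ridge-regularized TD equation (see, e.g., [14]). We now treat $\beta$ as one more adaptable parameter, and minimize $F(x^*(\Phi,\beta))$ over $\Theta\times[0,\infty)$. The extra calculation is low-dimensional. In policy evaluation, for example,

$$\frac{\partial r}{\partial\beta}=-(\Phi'\Xi A\Phi+\beta I)^{-1}r.$$

Since $\psi(x^*)=\beta r'r$, the new parameter lets the approximation leave $\mathcal E$ and enter the region it encloses. The idea of removing local minima with an extra degree of freedom is familiar from low-rank semidefinite programming [15].

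**Proposition 5.** *Consider either problem of Section II, with any $\alpha\in(0,1)$ and $1\le s<d$.*

*(a) Let $x=x^*(\Phi,\beta)\notin\{0,J\}$. For all small $\tau>0$, there is a pair in $\Theta\times[0,\infty)$ within $O(\tau)$ of $(\Phi,\beta)$ whose objective value is $(1-\tau)^2F(x)$.*

*(b) In optimal stopping, assume $c_i\ne0$ for all $i$. Then in either problem, for almost every $g$, every local minimum $(\Phi,\beta)$ has $\beta=0$ and $x^*(\Phi)=J$.*

*Proof:* (a) By (2), for $\tau\le1$,

$$\psi(x_\tau)=(1-\tau)\langle x_\tau,e(x)\rangle\ge(1-\tau)\psi(x)\ge0.$$

By Lemma 1(b), $x_\tau$ is attained by a pair within $O(\tau)$ of $(\Phi,\beta)$. In optimal stopping, $F(x_\tau)=(1-\tau)^2F(x)$ by the definition of $x_\tau$. In policy evaluation the same identity follows from $x_\tau-J=(1-\tau)(x-J)$.

(b) By (a), a local minimum has $x^*\in\{0,J\}$. Lemma 2 excludes $x^*=0$ for almost every $g$. In policy evaluation it applies with $b=AJ$. In optimal stopping it applies with

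$$b=g+\alpha P\min\{c,0\},\qquad A=L=I-\alpha PD,$$

where $D$ is the diagonal indicator of the states with $c_i>0$. Hence $x^*=J\ne0$. Equation (3) now gives $\beta r=0$ with $r\neq0$, so $\beta=0$. ■

## VI. Discussion

Even with a freely parametrized basis, differentiating through the projected equation does not inherit the absence of spurious local minima that policy gradient methods enjoy. All TD solutions lie on one surface, whatever the number of basis functions, and the traps belong to that surface. A single ridge parameter provides a way off it.

Our analysis concerns exact TD solutions, and gives no convergence rates for simulation-based algorithms. The statements that exclude or bound spurious local minima require a free basis, since a restricted parametrization can introduce further minima. The barrier of Prop. 2 has no such restriction.

The stopping problems of Prop. 4 are worst-case constructions. They use one-stage costs of large magnitude and, in part (b), a very uneven invariant distribution. The threshold $\sqrt2-1$ is exact, and the worst-case number of traps is between $n$ and $2n+1$ for $\alpha<1/3$. We have not determined the best polynomial exponent for $1/3\le\alpha<\sqrt2-1$.
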